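\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\D}{\mathcal{D}}
\def\qed{\hfill$\Box$}

\begin{document}
\title{\LARGE\bf On Global Stabilization of the Networked Bivirus SIS Model by Decentralized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gracy, Ye and Anderson recently showed that decentralized feedback on healing rates cannot stabilize a linearly unstable boundary equilibrium of the networked bivirus SIS model. We determine exactly which states such feedback can stabilize, on arbitrary strongly connected directed networks with every node actuated and Lipschitz controllers allowed. Each of these states can be stabilized globally, and for a bivirus boundary equilibrium linear controllers suffice. We also find the worst-case order of the gain that forces global convergence. Suppose that transmission links of normalized strength at least $a<1$ connect each layer with diameter at most $d$. For bounded normalized infection rates, linear control of one virus needs a gain of order $a^{-d}$, and control of both needs order $a^{-d/2}$. The upper bounds do not depend on the number of nodes. The characterization, and the bound with all viruses controlled, hold for any number of viruses.
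\end{abstract}

\section{Introduction}

The networked bivirus susceptible-infected-susceptible (SIS) model describes two viruses which compete for hosts in a collection of interacting populations \cite{sahneh,liu,yal,doshi}. In one population, the stronger virus excludes the weaker. On a network the viruses may coexist, or both single-virus equilibria may be stable, so that the winner depends on the initial state \cite{yal,multiple}.

Gracy, Ye and Anderson \cite{gya} added feedback to this model, following the single-virus work \cite{ylac}: each population raises its healing rate for a virus as its own infected fraction grows. The simplest instance is
\begin{equation}\label{eq:scalar}
\begin{aligned}
\dot x^1&=[(1-x^1-x^2)b^1-\delta^1-\alpha x^1]x^1,\\
\dot x^2&=[(1-x^1-x^2)b^2-\delta^2]x^2,
\end{aligned}
\end{equation}
with $b^1/\delta^1>b^2/\delta^2>1$. They show that at $\bar\alpha=(b^1\delta^2-b^2\delta^1)/(b^2-\delta^2)$ the virus~1 equilibrium passes its stability to a coexistence equilibrium. For networks, their main result \cite[Theorem~2]{gya} is that control of virus~1 lowers its boundary equilibrium, and leaves that equilibrium unstable if it was unstable before. Global attraction on a network is examined there by simulation.

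This leaves two questions: which states can the feedback stabilize, and how much gain makes the outcome independent of the initial state? We answer them for strongly connected directed networks in which every node may be actuated.

First, Theorem~\ref{thm:char} gives a necessary and sufficient condition for a state to be stabilizable by Lipschitz controllers, and shows that local and global stabilizability coincide. For bivirus boundary equilibria the controllers can be linear, with an explicit gain (Corollary~\ref{cor:boundary}). This turns \cite[Theorem~2]{gya} into an equivalence with a global conclusion. For bivirus coexistence states, Proposition~\ref{prop:smooth} gives the exact extra condition for exponential stabilization by smooth controllers.

Second, Theorem~\ref{thm:upper} gives explicit gains above which a single equilibrium is globally stable, for controllers whose slopes lie in a sector. For two viruses with normalized gains $\alpha_1,\alpha_2$, the condition is
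\[
(1+\alpha_1)(1+\alpha_2)>Ca^{-d}.
\]
Here $a$ and $d$ are the link strength and diameter defined in Section~\ref{sec:gain}, and $C$ depends neither on $d$ nor on the number of nodes. Theorem~\ref{thm:lower} shows that for large $d$ only the constant can be improved, however the gain is divided between the viruses.

Among earlier results on control, \cite{liu,ylac} show that feedback of this kind cannot stabilize an unstable disease-free equilibrium (DFE), while \cite{janson} selects constant healing rates under which one virus eliminates another. The closest work on convergence is \cite{doshi}, which treats nonlinear rates on undirected graphs. In its coexistence regime, convergence is to a set of equilibria, and uniqueness is left open. The convergence analyses in \cite{yal,doshi,gya} rest on monotonicity of the bivirus flow, which fails for three viruses \cite{trivirus}. We instead treat each virus as a monotone system driven by the others, as in the small-gain theory of \cite{as,ess}. As a result, Theorem~\ref{thm:char} and Theorem~\ref{thm:upper}(ii) hold for any number of viruses. The main new estimate is Lemma~\ref{lem:sens}, a sensitivity bound for the endemic equilibrium in which only half of the diameter appears in the exponent.

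\textit{Outline of paper:} Section~\ref{sec:model} sets up the model and two comparison lemmas. Section~\ref{sec:stab} characterizes the stabilizable states, Section~\ref{sec:gain} proves the gain bounds, and Section~\ref{sec:concl} concludes.

\textit{Notation:} Let $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. Inequalities between vectors are entrywise, and $u\gg v$ means that all of them are strict. The maximum norm and its induced matrix norm are written $\|\cdot\|$, and $s(M)$ is the spectral abscissa of $M$. We use the following facts about a Metzler matrix $M$ (one with nonnegative off-diagonal entries) \cite{bp}. The number $s(M)$ is nondecreasing in each entry. The matrix is Hurwitz exactly when $Mv\ll\zero$ for some $v\gg\zero$, and its principal submatrices are then Hurwitz too. If $M$ is irreducible, $s(M)$ is a simple eigenvalue with positive left and right eigenvectors, called Perron vectors.

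\section{Model}\label{sec:model}

Consider $m\ge2$ viruses and $n$ populations; the bivirus model is the case $m=2$. Let $x_i^k$ be the fraction of population $i$ carrying virus $k$, let $x=(x^1,\dots,x^m)$, and let $\sigma(x)=\one-\sum_kx^k$. The uncontrolled vector field $F$ has blocks
\[
F^k(x)=\big(\diag(\sigma(x))B^k-D^k\big)x^k,
\]
and the controlled system is
\begin{equation}\label{eq:sys}
\dot x_i^k=F_i^k(x)-h_i^k(x_i^k)x_i^k,\qquad i\in[n],\ k\in[m].
\end{equation}
Two assumptions are in force throughout.

\begin{assumption}
Each $D^k=\diag(\delta_1^k,\dots,\delta_n^k)$ has positive diagonal. Each $B^k$ is nonnegative, nonzero and irreducible.
\end{assumption}

\begin{assumption}
Each $h_i^k:[0,1]\to\mathbb R_{\ge0}$ is Lipschitz and nondecreasing, with $h_i^k(0)=0$.
\end{assumption}

The controllers of \cite{gya} are the smooth members of this class. The set $\D=\{x\ge\zero:\sigma(x)\ge\zero\}$ is positively invariant, and stability always refers to $\D$. Since $\dot\sigma_i>0$ wherever $\sigma_i=0$, we have $\sigma(x(t))\gg\zero$ for $t>0$. By irreducibility, $x^k(0)\ne\zero$ then implies $x^k(t)\gg\zero$ for $t>0$. So at an equilibrium $z$ we have $\sigma(z)\gg\zero$, and each virus is either \emph{present} ($z^k\gg\zero$) or \emph{absent} ($z^k=\zero$). Put
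\[
\lambda^k(z)=s\big(\diag(\sigma(z))B^k-D^k\big).
\]
As in \cite{hs}, an equilibrium is \emph{saturated} if $\lambda^k(z)\le0$ for every absent virus $k$. We call an equilibrium \emph{globally stable} if it is Lyapunov stable and attracts all of
\[
\D(z)=\{x\in\D:\ x^k\ne\zero\text{ whenever }z^k\ne\zero\}.
\]
No larger basin is possible, since a virus that is initially absent remains absent.

Virus $k$ is affected by the others only through the \emph{capacity} $c^k(x)=\one-\sum_{l\ne k}x^l$. Indeed, \eqref{eq:sys} reads $\dot x^k=f^k(x^k,c^k(x))$, where for $y\ge\zero$
\[
f_i^k(y,c)=(c_i-y_i)_+(B^ky)_i-(\delta_i^k+h_i^k(y_i))y_i,
\]
and $h_i^k$ is continued as a constant beyond $1$. The function $f_i^k$ is locally Lipschitz, and nondecreasing in $c$ and in $y_j$ for $j\ne i$. The Kamke--M\"uller comparison principle \cite[Ch.~3]{smith} therefore applies: ordered initial states and capacities give ordered solutions. For constant $c$, a solution starting where $f^k\ge\zero$ (resp.\ $f^k\le\zero$) is nondecreasing (resp.\ nonincreasing).

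The first lemma is a version of the known single-virus threshold theorem \cite{ly,ylac,doshi}. We include a proof to cover capacities and Lipschitz controllers. It uses the same ratio argument as \cite[Theorem~2]{gya}.

\begin{lemma}\label{lem:single}
For $c\in(0,1]^n$, all solutions of $\dot y=f^k(y,c)$ with $y(0)\gg\zero$ converge to one point $\Phi^k(c)$. If $s(\diag(c)B^k-D^k)\le0$, then $\Phi^k(c)=\zero$ is the only equilibrium. Otherwise $\zero\ll\Phi^k(c)\ll c$ is the only nonzero equilibrium. The map $\Phi^k$ is continuous and nondecreasing, and for $v\gg\zero$,
\begin{align*}
f^k(v,c)\ge\zero&\ \Longrightarrow\ v\le\Phi^k(c),\\
f^k(v,c)\le\zero&\ \Longrightarrow\ v\ge\Phi^k(c).
\end{align*}
\end{lemma}

\textit{Proof:} Drop $k$. A nonzero equilibrium satisfies $y\ll c$, and then $y\gg\zero$ by irreducibility. Let $v,w\gg\zero$ satisfy $f(v,c)\ge\zero\ge f(w,c)$. If $\theta=\max_jv_j/w_j>1$ is attained at $i$, then
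\begin{align*}
0<(\delta_i+h_i(v_i))v_i&\le(c_i-v_i)(Bv)_i\\
&<\theta(c_i-w_i)(Bw)_i\\
&\le(\delta_i+h_i(w_i))v_i,
\end{align*}
contradicting monotonicity of $h_i$. Hence $v\le w$, and there is at most one nonzero equilibrium.

Let $p$ be a Perron vector of $\diag(c)B-D$. If its eigenvalue is nonpositive, then $f(\epsilon p,c)\le\zero$ for all $\epsilon>0$, so no $v\gg\zero$ has $f(v,c)\ge\zero$. If it is positive, then $f(\epsilon p,c)\gg\zero$ for small $\epsilon>0$. Also $f(t\one,c)\le\zero$ for $t\ge1$. Every positive solution is thus trapped between monotone solutions with the same limit. This gives convergence, the two implications, and monotonicity of $\Phi$.

Finally, as $c'\to c$, each limit point of $\Phi(c')$ is an equilibrium for $c$. It is nonzero if $\Phi(c)\neq\zero$, since $f(\epsilon p,c')\gg\zero$ persists near $c$. This gives continuity.~\qed

Thus $z\in\D$ is a saturated equilibrium exactly when $c^k(z)\gg\zero$ and $z^k=\Phi^k(c^k(z))$ for all $k$. Write $\tilde x^k=\Phi^k(\one)$ for the controlled single-virus equilibrium, $\bar x^k$ for its uncontrolled counterpart, and $\tilde x=(\tilde x^1,\dots,\tilde x^m)$. Lemma~\ref{lem:single} and the equilibrium equation give
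\begin{equation}\label{eq:apriori}
\tilde x^k\le\bar x^k,\qquad \tilde x_i^k\,h_i^k(\tilde x_i^k)\le\|B^k\|.
\end{equation}

The second lemma adapts the argument behind the small-gain theorems of \cite{as,ess}.

\begin{lemma}\label{lem:encl}
Suppose that $c^k(\tilde x)\gg\zero$ for all $k$, which is automatic if $m=2$. Let $z$ be a saturated equilibrium and let $\mathcal K\subset\D(z)$ be a compact set containing $z$. Define, entrywise,
\[
\hat x=\limsup_{t\to\infty}\sup_{x(0)\in\mathcal K}x(t),\quad
\check x=\liminf_{t\to\infty}\inf_{x(0)\in\mathcal K}x(t).
\]
Then $\check x\le z\le\hat x\le\tilde x$, and
\begin{equation}\label{eq:encl}
\Phi^k(c^k(\hat x))\le\check x^k,\qquad \hat x^k\le\Phi^k(c^k(\check x)).
\end{equation}
If $\hat x=\check x$ for every such $\mathcal K$, then $z$ is globally stable.
\end{lemma}

\textit{Proof:} Since $z\in\mathcal K$, we have $\check x\le z\le\hat x$. Comparison with the solution of $\dot y=f^k(y,\one)$ starting at $\one$ gives $\hat x\le\tilde x$. Given a small $\epsilon>0$, there is $T>0$ such that, for all $x(0)\in\mathcal K$ and $t\ge T$,
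\[
\zero\ll c^k(\hat x)-\epsilon\one\le c^k(x(t))\le\min\{\one,c^k(\check x)+\epsilon\one\}.
\]
Compare $x^k$ after time $T$ with the solution that has the upper capacity and starts at $\one$. Letting $\epsilon\to0$ gives the second inequality in \eqref{eq:encl}.

If virus $k$ is present, compactness gives $x^k(T)\ge\eta\one$ on $\mathcal K$ for some $\eta>0$, and the first inequality follows in the same way. If it is absent, then $\Phi^k(c^k(\hat x))\le\Phi^k(c^k(z))=\zero$.

If always $\hat x=\check x$, then $z$ attracts compact subsets of $\D(z)$ uniformly. One such subset is a neighborhood of $z$ in $\D$. Continuous dependence on bounded time intervals then gives Lyapunov stability.~\qed

\section{The stabilizable states}\label{sec:stab}

\subsection{An illustrative example}

The following example shows that stability without control is not quite the right criterion for a boundary equilibrium. Take $m=n=2$, $D^1=D^2=I$, $B^1=\one\one^\top$ and $B^2=2qw^\top$, where $q=(1,3)^\top$ and $w=(0.7,0.1)^\top$. Then $\bar x^1=\frac12\one$ and $\lambda^2(\bar x^1,\zero)=0$.

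The uncontrolled Jacobian at $(\bar x^1,\zero)$ has eigenvalues $0,-1,-1,-2$ and null vector $(-\frac32,-\frac52,1,3)$. On a center manifold, the coordinate $\tau=w^\top x^2$ obeys
\[
\dot\tau=2\tau\sum_iw_iq_i(\sigma_i-\tfrac12)=0.4\,\tau^2+O(\tau^3).
\]
The half with small $\tau>0$ lies in $\D$, so the equilibrium is unstable. Nevertheless, by Corollary~\ref{cor:boundary} below, the controller $h^1=0$, $h_i^2(\xi)=\gamma\xi$ makes it globally stable for every $\gamma>4$.

This is consistent with \cite[Theorem~2]{gya}, where $h^1\ne0$. It shows that ``unstable'' in \cite[Corollary~1]{gya} must be read as ``linearly unstable'' if $h^1=0$ is allowed.

\subsection{Formal analysis}

We first turn \eqref{eq:encl} into scalar inequalities. In the setting of Lemma~\ref{lem:encl}, let $p^k\gg\zero$ be a multiple of $z^k$ if virus $k$ is present, and a Perron vector of $\diag(\sigma(z))B^k-D^k$ if it is absent. Put
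\begin{gather*}
r_k=\max_i\frac{(B^kp^k)_i}{p_i^k},\qquad \mu_{kl}=\max_i\frac{p_i^l}{p_i^k},\\
e_k^+=\max_i\frac{\hat x_i^k-z_i^k}{p_i^k},\qquad e_k^-=\max_i\frac{z_i^k-\check x_i^k}{p_i^k}.
\end{gather*}
Given $z$, the numbers $r_k$ and $\mu_{kl}$ do not depend on the controller.

\begin{lemma}\label{lem:test}
In this setting, suppose that $\gamma_k^+,\gamma_k^-\ge0$ satisfy $|h_i^k(\xi)-h_i^k(z_i^k)|\ge\gamma_k^\pm|\xi-z_i^k|$ for all $i$ and all $\xi\in[0,1]$ with $\pm(\xi-z_i^k)\ge0$. Then
\begin{equation}\label{eq:test}
e_k^\pm\le\frac{r_k}{r_k+\gamma_k^\pm}\sum_{l\ne k}\mu_{kl}e_l^\mp .
\end{equation}
\end{lemma}

\textit{Proof:} Write $p=p^k$ and $\rho_i=(B^kp)_i/p_i\le r_k$. Then $\sigma_i(z)\rho_i\le\delta_i^k+h_i^k(z_i^k)$, with equality if virus $k$ is present. Fix a sign, let $E$ be the sum in \eqref{eq:test}, and let $\theta\le E$ be the whole right side. Thus $(E-\theta)r_k=\gamma_k^\pm\theta$. If $E=0$, the claim follows directly from \eqref{eq:encl}, so assume $E>0$.

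For the upper sign, $c=c^k(\check x)$ satisfies $c\le c^k(z)+Ep$. The vector $v=z^k+\theta p$ is a positive multiple of $p$. If $v_i\ge c_i$, then $f_i^k(v,c)\le0$ trivially. Otherwise
\[
f_i^k(v,c)/v_i\le p_i\big[(E-\theta)\rho_i-\gamma_k^+\theta\big]\le0.
\]
Hence $\hat x^k\le\Phi^k(c)\le v$.

For the lower sign, $c=c^k(\hat x)$ satisfies $c\ge c^k(z)-Ep$. Put $v=z^k-\theta p$. If $v\le\zero$, there is nothing to prove. Otherwise $v\gg\zero$, the virus is present, and
\[
f_i^k(v,c)/v_i\ge p_i\big[\gamma_k^-\theta-(E-\theta)\rho_i\big]\ge0.
\]
Hence $\check x^k\ge\Phi^k(c)\ge v$.~\qed

We can now state the first main result.

\begin{theorem}\label{thm:char}
Consider system \eqref{eq:sys} with any $m\ge2$. For $z\in\D$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some Lipschitz controller makes $z$ a Lyapunov stable equilibrium.
\item[(b)] For each $k$, either $z^k\gg\zero$ and $F^k(z)\ge\zero$, or $z^k=\zero$ and $\lambda^k(z)\le0$.
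\item[(c)] Some piecewise linear controller makes $z$ a globally stable equilibrium.
\end{enumerate}
\end{theorem}

\textit{Proof:} Clearly (c) implies (a). Assume (a). A present virus has $F_i^k(z)=h_i^k(z_i^k)z_i^k\ge0$. Suppose that an absent virus has $\lambda^k(z)>0$, with left Perron vector $w$. Since $h_i^k(0)=0$, in a neighborhood of $z$ we have $w^\top\dot x^k\ge\frac12\lambda^k(z)w^\top x^k$. Every trajectory with $x^k(0)\ne\zero$ must leave that neighborhood, contradicting stability. So (b) holds.

Assume (b), and take
\begin{equation}\label{eq:design}
h_i^k(\xi)=\alpha_i^k\xi+\gamma(\xi-z_i^k)_+,
\end{equation}
where $\alpha_i^k=F_i^k(z)/(z_i^k)^2$ if $z^k\gg\zero$, and $\alpha_i^k=0$ otherwise. Then $z$ is a saturated equilibrium, and in particular $\sigma(z)\gg\zero$. By \eqref{eq:apriori}, $\gamma(\tilde x_i^k-z_i^k)_+^2\le\|B^k\|$. So $c^k(\tilde x)\gg\zero$ for large $\gamma$.

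Apply Lemma~\ref{lem:test} with $\gamma_k^+=\gamma$ and $\gamma_k^-=0$. With $e^\pm=\max_ke_k^\pm$, $r=\max_kr_k$ and $\mu=\max_k\sum_{l\ne k}\mu_{kl}$, it gives
\[
e^+\le\frac{r\mu}{r+\gamma}\,e^-,\qquad e^-\le\mu e^+.
\]
Once $r\mu^2<r+\gamma$, both numbers vanish, and Lemma~\ref{lem:encl} gives (c).~\qed

In particular, every equilibrium of the uncontrolled system at which all viruses are present can be made globally stable, even if it is unstable. The control \eqref{eq:design} then vanishes at the equilibrium.

For boundary equilibria of the bivirus model, the controller can be chosen within the class of \cite{gya}.

\begin{corollary}\label{cor:boundary}
Let $m=2$ and $\bar x^1\ne\zero$. Some controller makes the boundary equilibrium $(\tilde x^1,\zero)$ stable if and only if $\lambda^2(\bar x^1,\zero)\le0$.

Further, let $z=(z^1,\zero)$ with $z^1\gg\zero$ satisfy (b), and let $q$ be a Perron vector of $\diag(\one-z^1)B^2-D^2$. The linear controllers $h_i^1(\xi)=F_i^1(z)\xi/(z_i^1)^2$ and $h_i^2(\xi)=\gamma\xi$ make $z$ globally stable whenever
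\begin{equation}\label{eq:explicit}
\gamma>\Big(\max_i\frac{(B^2q)_i}{q_i}\Big)\Big(\max_{i,j}\frac{q_iz_j^1}{q_jz_i^1}-1\Big).
\end{equation}
\end{corollary}

\textit{Proof:} We begin with the second statement. Since $e_2^-=0$, Lemma~\ref{lem:test} gives $e_1^+=0$ and
\[
e_1^-\le\mu_{12}e_2^+\le\frac{r_2\mu_{12}\mu_{21}}{r_2+\gamma}\,e_1^- .
\]
By \eqref{eq:explicit} the last coefficient is less than $1$, so all four deviations vanish.

Taking $z^1=\bar x^1$, for which $h^1=0$, proves sufficiency in the first statement. Necessity is the argument of \cite{gya}: by \eqref{eq:apriori} and Theorem~\ref{thm:char}, $\lambda^2(\bar x^1,\zero)\le\lambda^2(\tilde x^1,\zero)\le0$.~\qed

For coexistence states, the corner in \eqref{eq:design} matters. The next result says exactly when it can be avoided with exponential stability. We index the $2n$ coordinates by a single letter $j$.

\begin{proposition}\label{prop:smooth}
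Let $m=2$, and let $z\in\D$ satisfy $z\gg\zero$ and $F(z)\ge\zero$. Let $Z=\{j:F_j(z)=0\}$, and let $J_Z$ be the corresponding principal submatrix of the Jacobian $J$ of $F$ at $z$. A smooth controller making $z$ a locally exponentially stable equilibrium exists if and only if $Z$ is empty or $J_Z$ is Hurwitz. It can then be chosen to make $z$ globally stable as well.
\end{proposition}

\textit{Proof:} Let $P=\diag(I,-I)$. As noted in \cite{yal,gya}, conjugation by $P$ makes the Jacobian of \eqref{eq:sys} Metzler throughout $\D$. If $z$ is an equilibrium and $j\in Z$, then $h_j$ vanishes on $[0,z_j]$, so smoothness forces $h_j'(z_j)=0$. Thus $J_Z$ is also a principal submatrix of the closed-loop Jacobian. This proves necessity.

Conversely, choose $v\gg\zero$ with $(PJPv)_j<0$ for $j\in Z$, by taking the entries outside $Z$ small. Let $h_j(\xi)=(F_j(z)/z_j)(\xi/z_j)^N$. Then $z$ is an equilibrium, with conjugated Jacobian
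\[
M=PJP-(N+1)\diag(F_j(z)/z_j),
\]
and $Mv\ll\zero$ for a large integer $N$. Let $M(x)$ be the average of the conjugated closed-loop Jacobian over the segment from $z$ to $x$, and let $V(x)=\max_j|x_j-z_j|/v_j$. There are $\epsilon,\rho>0$ such that $M(x)v\le-\epsilon v$ on $\mathcal U=\{V\le\rho\}\subset\D$.

For small $\eta>0$, add to $h_j$ a smooth nondecreasing function $\Delta_j$ which vanishes on $[0,z_j+\eta/2]$ and satisfies $(z_j+\eta)\Delta_j(z_j+\eta)>\max_k\|B^k\|$. In the new closed loop, $y=P(x-z)$ obeys
\[
\dot y=(M(x)-\Lambda(x))y,
\]
where $\Lambda(x)$ is diagonal with entries $x_j\Delta_j(x_j)/(x_j-z_j)\ge0$, read as $0$ at $x_j=z_j$. On $\mathcal U$, the matrix $M(x)-\Lambda(x)$ is Metzler and maps $v$ below $-\epsilon v$. So $V$ decays there at rate at least $\epsilon$, whatever the value of $\eta$.

By \eqref{eq:apriori}, $\hat x\le\tilde x\le z+\eta\one$. Lemma~\ref{lem:test} with $\gamma_k^-=0$ then gives $\check x\ge z-C\eta\one$, with $C$ independent of $\eta$. For small $\eta$, every trajectory from $\D(z)$ therefore enters $\mathcal U$.~\qed

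Lemma~\ref{lem:test} also carries the bifurcation diagram of \eqref{eq:scalar} over to networks with $D^k=\delta^kI$ and $B^k\one=b^k\one$, controlled by $h_i^1(\xi)=\alpha\xi$ and $h^2=0$. Copy to every node the virus~1 equilibrium of \eqref{eq:scalar} if $0<\alpha\le\bar\alpha$, and its coexistence equilibrium if $\alpha>\bar\alpha$. The resulting equilibrium is saturated. With $p^1=p^2=\one$, \eqref{eq:test} gives
\[
e_1^\pm\le\frac{b^1}{b^1+\alpha}e_2^\mp\le\frac{b^1}{b^1+\alpha}e_1^\pm,
\]
so it is globally stable. The first two-node example of \cite{gya}, with control on the dominant virus, is of this type. This proves the global attraction suggested by the simulations there.

\section{Gain analysis for the general case}\label{sec:gain}

The controllers above were designed for a chosen state. We now ask how large a gain guarantees global convergence from coarse information about the network alone. Write $A^k=(D^k)^{-1}B^k$.

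\begin{assumption}\label{as:gain}
There are $R\ge1$, $\kappa\ge1$ and $\alpha_k\ge0$ such that $\|A^k\|\le R$, each $h_i^k$ is continuously differentiable, and $\alpha_k\le(h_i^k)'/\delta_i^k\le\kappa\alpha_k$ on $[0,1]$.
\end{assumption}

An uncontrolled virus has $\alpha_k=0$. The controller $h_i^k(\xi)=\alpha\xi$ has $\alpha_k=\alpha/\max_i\delta_i^k$, for any $\kappa\ge\max_{i,j}\delta_i^k/\delta_j^k$.

For $a\in(0,1)$, call a nonnegative matrix \emph{$(a,d)$-connected} if its entries of size at least $a$ form a strongly connected digraph of diameter at most $d$. Every irreducible nonnegative matrix has this property for some $a$ and $d$. For $m=2$, the \emph{invasion matrices} are
\[
\diag(\one-\bar x^2)A^1\quad\text{and}\quad\diag(\one-\bar x^1)A^2.
\]
They do not involve the controller, and their spectral radii decide the linear stability of the uncontrolled boundary equilibria \cite{yal}.

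\subsection{A sufficient gain}

For any $c\in(0,1]^n$,
\begin{equation}\label{eq:max}
(R+\alpha_k)\|\Phi^k(c)\|\le R-1.
\end{equation}
Indeed, if $y=\Phi^k(c)\ne\zero$, the equilibrium equation at a largest entry gives $1+\alpha_k\|y\|\le(1-\|y\|)R$. The next lemma bounds the sensitivity of this equilibrium to the capacity.

\begin{lemma}\label{lem:sens}
Let Assumption~\ref{as:gain} hold. Let $\underline c\in[c_0,1]^n$ with $c_0>0$, and suppose that $\diag(\underline c)A^k$ is $(\beta,d)$-connected. On the set $\underline c\le c\le\one$, the map $\Phi^k$ is Lipschitz in the maximum norm, with constant
\begin{equation}\label{eq:L}
L_k=\frac{2\kappa^2R^5}{c_0^2(1-\beta)}\cdot\frac{\beta^{-d/2}}{1+\alpha_k}.
\end{equation}
\end{lemma}

\textit{Proof:} Drop $k$, and put $g_i=h_i/\delta_i$.

\textit{Step 1: reduction to a derivative.} Replacing two capacities by their entrywise minimum and maximum, we need only consider ordered pairs. So let $c$ move along a segment with velocity $w$, where $\zero\le w\le\one$. The vector $y=\Phi(c)$ is continuous and nondecreasing along the segment. Where it is nonzero, it solves
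\begin{equation}\label{eq:eq}
\sigma_i(Ay)_i-y_i(1+g_i)=0,\qquad \sigma_i=c_i-y_i>0.
\end{equation}
Here and below, $g_i$ and $g_i'$ are evaluated at $y_i$. Put $E_i=(Ay)_i+y_ig_i'>0$. The Jacobian of \eqref{eq:eq} in $y$ is Metzler and sends $y$ to $(-y_iE_i)_i$, so it is Hurwitz. By the implicit function theorem and uniqueness, $y$ has a derivative $\xi\ge\zero$ wherever $y\ne\zero$. It suffices to show $\|\xi\|\le L$ there.

\textit{Step 2: an inequality at each node.} Set
\[
K=\kappa R/c_0,\qquad Q=2RK,\qquad \eta_i=(1+\alpha)y_i.
\]
By \eqref{eq:max}, both $(Ay)_i$ and $\eta_i$ are at most $R-1$. By \eqref{eq:max} and \eqref{eq:eq},
\[
c_i(Ay)_i=y_i(1+g_i+(Ay)_i)\le\kappa Ry_i.
\]
Thus $y_i\le y_i/\sigma_i\le(Ay)_i\le Ky_i$. It follows that
\begin{gather*}
E_i\ge\eta_i,\qquad g_i+E_i\le(2\kappa\alpha+K)y_i,\\
1\le c_i/\sigma_i\le\min\{R,\,1+Ky_i\}.
\end{gather*}
Since $K\ge\kappa$, these bounds give
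\[
\frac{c_i}{\sigma_i}(1+g_i+E_i)\le1+Ky_i+R(2\kappa\alpha+K)y_i\le1+Q\eta_i.
\]

Let $U=\max_i\xi_i/y_i$ and $\zeta=Uy-\xi\ge\zero$. Differentiating \eqref{eq:eq} gives $\sigma_i(A\xi)_i=(1+g_i+E_i)\xi_i-w_i(Ay)_i$, or equivalently
\[
\sigma_i(A\zeta)_i+Uy_iE_i=(1+g_i+E_i)\zeta_i+w_i(Ay)_i.
\]
Multiplying by $c_i/\sigma_i$, we obtain
\begin{equation}\label{eq:node}
c_i(A\zeta)_i+Uy_i\eta_i\le(1+Q\eta_i)\zeta_i+RKy_i.
\end{equation}

\textit{Step 3: summation along a path.} Choose nodes $i_0,\dots,i_\ell$ with $0\le\ell\le d$, such that $\zeta_{i_0}=0$, $y_{i_\ell}=\|y\|$, and $c_{i_t}A_{i_ti_{t+1}}\ge\beta$ for $t<\ell$. Abbreviate the subscript $i_t$ to $t$, and set
\[
\Pi_t=\prod_{j=0}^t(1+Q\eta_j),\quad \omega_t=\frac{\beta^t}{\Pi_t},\quad
S=\Big(\sum_{t=0}^\ell\omega_t\eta_t^2\Big)^{1/2}.
\]
The first term of \eqref{eq:node} is at least $\beta\zeta_{t+1}$ for $t<\ell$, and is nonnegative for $t=\ell$. Sum \eqref{eq:node} with the weights $\omega_t$. Since $\beta\omega_t=(1+Q\eta_{t+1})\omega_{t+1}$ and $\zeta_0=0$, the terms in $\zeta$ cancel. Multiplying by $1+\alpha$ and using the Cauchy--Schwarz inequality, we find
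\begin{equation}\label{eq:cs1}
US^2\le RK\sum_t\omega_t\eta_t\le RKS(1-\beta)^{-1/2}.
\end{equation}
On the other hand, $Q\eta_t/\Pi_t=1/\Pi_{t-1}-1/\Pi_t$, with $\Pi_{-1}=1$. Therefore
\[
\sum_t\frac{\eta_t}{\Pi_t}=\frac{1-1/\Pi_\ell}{Q}\ge\frac{\eta_\ell}{1+Q\eta_\ell}\ge\frac{\eta_\ell}{QR}.
\]
A second use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs2}
\frac{\eta_\ell}{QR}\le S\Big(\sum_t\beta^{-t}\Big)^{1/2}\le S\beta^{-d/2}(1-\beta)^{-1/2}.
\end{equation}
By \eqref{eq:cs1} and \eqref{eq:cs2}, $U\eta_\ell\le2R^3K^2\beta^{-d/2}/(1-\beta)$. Since $\|\xi\|\le U\|y\|=U\eta_\ell/(1+\alpha)$, this proves \eqref{eq:L}.~\qed

The second main result follows.

\begin{theorem}\label{thm:upper}
Consider system \eqref{eq:sys} under Assumption~\ref{as:gain}. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $m=2$, both invasion matrices are $(a,d)$-connected, and
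\[
(1+\alpha_1)(1+\alpha_2)>\frac{4\kappa^4R^{14}}{(1-a)^2}\,a^{-d}.
\]
\item[(ii)] $m\ge2$, every $A^k$ is $(a,d)$-connected, and
\[
\min_k\alpha_k\ge\frac{4(m-1)\kappa^2R^5}{1-a}\,a^{-d/2}.
\]
\end{enumerate}
Then there is exactly one saturated equilibrium, and it is globally stable.
\end{theorem}

\textit{Proof:} We apply Lemma~\ref{lem:sens} with $\underline c=c^k(\tilde x)$.

In case (i), \eqref{eq:apriori} and \eqref{eq:max} give $\tilde x^k\le\bar x^k\le(1-1/R)\one$. So we may take $c_0=1/R$ and $\beta=a$, and the hypothesis says that $L_1L_2<1$.

In case (ii), the bound $a^{-d/2}\ge1+d(1-a)/2$ gives $\alpha_k\ge(m-1)R(d+4)$. By \eqref{eq:max}, we may take $c_0=1-1/(d+4)$ and $\beta=ac_0$. Bernoulli's inequality gives $c_0^{(d+4)/2}\ge1/2$, whence
\[
L_k\le\frac{4\kappa^2R^5a^{-d/2}}{(1-a)(1+\alpha_k)}<\frac1{m-1}.
\]

In both cases, $x\mapsto(\Phi^k(c^k(x)))_k$ is a continuous map of the box $\zero\le x\le\tilde x$ into itself. By Brouwer's theorem it has a fixed point. This point lies in $\D$ because $\Phi^k(c)\ll c$, so it is a saturated equilibrium.

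Now apply Lemma~\ref{lem:encl} to any saturated equilibrium. By \eqref{eq:encl}, the numbers $e_k=\|\hat x^k-\check x^k\|$ satisfy $e_k\le L_k\sum_{l\ne k}e_l$. In either case they must all vanish. So every saturated equilibrium is globally stable. Each of them attracts the interior of $\D$, so there is only one.~\qed

Every coexistence equilibrium is saturated, and the DFE is not saturated if either virus can persist alone. We can therefore read off the attractor.

\begin{corollary}\label{cor:tri}
Let $m=2$ and $s(B^k-D^k)>0$ for $k=1,2$. Under the hypotheses of Theorem~\ref{thm:upper}, exactly one of the following holds.
\begin{enumerate}
\item $\lambda^2(\tilde x^1,\zero)\le0$, and $(\tilde x^1,\zero)$ is globally stable.
\item $\lambda^1(\zero,\tilde x^2)\le0$, and $(\zero,\tilde x^2)$ is globally stable.
\item Both numbers are positive, and there is a unique coexistence equilibrium, which is globally stable.
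\end{enumerate}
\end{corollary}

For example, take $h_i^1(\xi)=\alpha\xi$ and $h^2=0$, as in the simulations of \cite{gya}. As $\alpha\to\infty$, we have $\tilde x^1\to\zero$, which excludes the first case. So for all large $\alpha$, virus~2 wins globally if $\lambda^1(\zero,\bar x^2)\le0$, and otherwise there is a globally stable coexistence equilibrium.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
For each $a\in(0,1)$, there are $c_a>0$ and $d_a$ with the following property. Let $d\ge d_a$ be an integer, and let $\alpha_1,\alpha_2\ge0$ satisfy
\[
(1+\alpha_1)(1+\alpha_2)\le c_a\,a^{-d}.
\]
Then there is a bivirus network with $D^k=I$, $\|B^k\|\le2$ and $(a,d)$-connected invasion matrices, on which the controllers $h_i^k(\xi)=\alpha_k\xi$ leave two distinct boundary equilibria locally exponentially stable.
\end{theorem}

\textit{Proof:} The idea is to sustain each virus at one node, and to amplify it along a chain ending at the node which sustains its rival.

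\textit{Step 1: one layer.} Fix $\nu\in(1,2-\sqrt a)$ and an integer $q$ with $\nu^qa\ge2$. Below, $d$ is large and $C$ denotes positive constants depending only on $a$. Put $b=a^{1-1/d}\in(a,\sqrt a\,]$ and $N=d-q-3$. Let $M$ be the largest integer with $\nu^M\le b^{-N/2}$. Then $M\ge2$, and $M/q\le N/2$ because $\nu^q>1/b$.

Take nodes $u_0,\dots,u_M,v_0,\dots,v_N$. Let $A_{ij}$ be the weight of the arrow $j\to i$ in the following list, and zero if there is no such arrow:
\begin{itemize}
\item $u_0\to u_1\to\dots\to u_M$, each of weight $\nu$;
\item $v_0\to v_1\to\dots\to v_N\to u_0$, each of weight $b$;
\item $u_0\to u_j$ for $2\le j\le M$, of weight $b$;
\item $u_{M-qt}\to v_t$ for $0\le t<M/q$, of weight $b$;
\item a loop at $u_0$, with a weight in $(0,1)$ chosen below.
\end{itemize}
All row sums are less than $2$. Every node reaches the cycle $u_0\to u_M\to v_0\to\dots\to v_N\to u_0$ within $q$ steps. This cycle has $N+3$ nodes, and every node off it is one step from $u_0$. So the diameter is at most $q+N+3=d$.

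Deleting $u_0$ leaves an acyclic graph. We may therefore define $p\gg\zero$ recursively by $p(u_0)=1$ and $p_i=(Ap)_i$ for $i\ne u_0$. This gives $\nu^j\le p(u_j)\le C\nu^j$ and
\[
p(v_t)\le C\nu^Mb^t\sum_{j\ge0}(\nu^qb)^{-j}\le C\nu^Mb^t.
\]
In particular $p(v_N)\le Cb^{N/2}<1$. Give the loop the weight $1-b\,p(v_N)$. Then $Ap=p$, so $s(A)=1$.

The left Perron vector $l$ with $l(u_0)=1$ satisfies $l(v_t)=b^{N+1-t}$ and, for $j\ge1$,
\[
l(u_j)=\sum_{0\le t\le(M-j)/q}\nu^{M-qt-j}b^{N+2-t}\le2\nu^{M-j}b^N.
\]
Summing geometric series, we get
\[
\sum_il_ip_i^2\le1+C\nu^{2M}b^N\le C.
\]
Let $W$ be the permutation matrix exchanging $u_0$ and $u_M$. Keeping only the term $i=u_0$ in the numerator gives
\[
G:=\frac{\sum_il_ip_i(Wp)_i}{\sum_il_ip_i^2}\ge\frac{\nu^M}{C}.
\]
Also $\nu^{M+1}>b^{-N/2}\ge a^{(q+4-d)/2}$, so $G\ge a^{-d/2}/C$. Put $\theta_k=\sqrt{1+\alpha_k}$. For a sufficiently small $c_a$, the hypothesis implies $\theta_1\theta_2<G$.

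\textit{Step 2: the two viruses.} For small $\epsilon>0$, let
\[
B^1=(1+\epsilon\theta_1)A,\qquad B^2=(1+\epsilon\theta_2)WAW.
\]
Both viruses can persist alone. The vector $y=\tilde x^1\gg\zero$ solves
\begin{equation}\label{eq:near}
(1+\epsilon\theta_1)(Ay)_i=y_i+\theta_1^2\,\frac{y_i^2}{1-y_i}.
\end{equation}
As $\epsilon\to0$, every limit point of $y$ is an equilibrium for $\epsilon=0$. So $y\to\zero$ by Lemma~\ref{lem:single}, and likewise $\bar x^k\to\zero$. Since $b>a$, the invasion matrices are $(a,d)$-connected for small $\epsilon$, and $\|B^k\|\le2$.

By \eqref{eq:near}, every limit point of $y/\|y\|$ is fixed by $A$, so $y/\|y\|\to p/\|p\|$. Pairing \eqref{eq:near} with $l$ gives $\epsilon\,l^\top y=\theta_1\sum_il_iy_i^2/(1-y_i)$. With $\tau=l^\top p/\sum_il_ip_i^2$, this and the same argument for virus~2 yield
\[
\tilde x^1=\frac{\epsilon\tau}{\theta_1}\,p+o(\epsilon),\qquad
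\tilde x^2=\frac{\epsilon\tau}{\theta_2}\,Wp+o(\epsilon).
\]
First-order perturbation of the simple eigenvalue $1$ of $A$ now gives
\begin{align*}
\lambda^1(\zero,\tilde x^2)&=\epsilon\theta_1-\frac{l^\top\diag(\tilde x^2)p}{l^\top p}+o(\epsilon)\\
&=\epsilon(\theta_1-G/\theta_2)+o(\epsilon).
\end{align*}
Since $W^2=I$, symmetry gives $\lambda^2(\tilde x^1,\zero)=\epsilon(\theta_2-G/\theta_1)+o(\epsilon)$. Both numbers are negative for small $\epsilon$.

At each boundary equilibrium the Jacobian is block triangular. We have just shown that the block of the absent virus is Hurwitz. The block of the present virus is Hurwitz by Step~1 of the proof of Lemma~\ref{lem:sens}.~\qed

Fix $a$, $\kappa$ and $R\ge2$, and let $d\to\infty$. Among bivirus networks with $(a,d)$-connected invasion matrices, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case gain needed for global stability is $\Theta(a^{-d})$ if one virus is controlled. It is $\Theta(a^{-d/2})$ if both are controlled with equal gains.

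The order in Theorem~\ref{thm:upper}(ii) is also optimal for each fixed $m$. To see this, add viruses with $D^k=I$ and $B^k=(a/b)A$ to the example. These layers are $(a,d)$-connected and have spectral radius below $1$, so both equilibria remain stable.

\section{Conclusion}\label{sec:concl}

We characterized the states of the networked competitive SIS model which Lipschitz decentralized feedback can stabilize, and showed that all of them can be stabilized globally. For bivirus boundary equilibria, the linear instability identified in \cite{gya} is the only obstruction, and linear controllers suffice. We also determined the worst-case order of the gain needed for global convergence: controlling both viruses reduces it to the square root of what is needed when one is controlled. The constants in Theorem~\ref{thm:upper} have not been optimized. Two problems not treated here are stabilization when only some nodes are actuated, and an analogue of Proposition~\ref{prop:smooth} for three or more viruses.

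\begin{thebibliography}{99}
\bibitem{sahneh} F.~D. Sahneh and C.~Scoglio, ``Competitive epidemic spreading over arbitrary multilayer networks,'' \emph{Phys. Rev. E}, vol.~89, 062817, 2014.
\bibitem{liu} J.~Liu, P.~E. Par\'e, A.~Nedi\'c, C.~Y. Tang, C.~L. Beck, and T.~Ba\c{s}ar, ``Analysis and control of a continuous-time bi-virus model,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019; arXiv:1901.00765.
\bibitem{yal} M.~Ye, B.~D.~O. Anderson, and J.~Liu, ``Convergence and equilibria analysis of a networked bivirus epidemic model,'' \emph{SIAM J. Control Optim.}, vol.~60, 2022; arXiv:2111.07507.
\bibitem{doshi} V.~Doshi, S.~Mallick, and D.~Y. Eun, ``Convergence of bi-virus epidemic models with non-linear rates on networks: A monotone dynamical systems approach,'' \emph{IEEE/ACM Trans. Netw.}; arXiv:2210.05083.
\bibitem{multiple} M.~Ye, B.~D.~O. Anderson, A.~Janson, S.~Gracy, and K.~H. Johansson, ``Competitive epidemic networks with multiple survival-of-the-fittest outcomes,'' arXiv:2111.06538.
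\bibitem{gya} S.~Gracy, M.~Ye, and B.~D.~O. Anderson, ``On a class of decentralized feedback controllers for the networked bivirus SIS model,'' arXiv:2609.36799, 2026.
\bibitem{ylac} M.~Ye, J.~Liu, B.~D.~O. Anderson, and M.~Cao, ``Applications of the Poincar\'e--Hopf theorem: Epidemic models and Lotka--Volterra systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~1609--1624, 2022.
\bibitem{janson} A.~Janson, S.~Gracy, P.~E. Par\'e, H.~Sandberg, and K.~H. Johansson, ``Networked multi-virus spread with a shared resource: Analysis and mitigation strategies,'' arXiv:2011.07569.
\bibitem{trivirus} S.~Gracy, M.~Ye, B.~D.~O. Anderson, and C.~A. Uribe, ``On the endemic behavior of a competitive tri-virus SIS networked model,'' arXiv:2209.11826.
\bibitem{as} D.~Angeli and E.~D. Sontag, ``Monotone control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, pp.~1684--1698, 2003.
\bibitem{ess} G.~A. Enciso, H.~L. Smith, and E.~D. Sontag, ``Nonmonotone systems decomposable into monotone systems with negative feedback,'' \emph{J. Differential Equations}, vol.~224, pp.~205--227, 2006.
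\bibitem{bp} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{hs} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge Univ. Press, 1998.
\bibitem{smith} H.~L. Smith, \emph{Monotone Dynamical Systems}. Amer. Math. Soc., 1995.
\bibitem{ly} A.~Lajmanovich and J.~A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol.~28, pp.~221--236, 1976.
\end{thebibliography}
\end{document}
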